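# LOWER BOUNDS OF HIGHER-ORDER DINI DIRECTIONAL DERIVATIVES: THE THRESHOLD AT ORDER FOUR

Claude

*Autonomous unpublished manuscript*

V. I. Ivanov proved that, for a radially upper semicontinuous function whose first-order upper Dini derivatives in opposite directions are compatible, a lower bound of the second-order upper Dini derivative also bounds the lower one and yields a Taylor inequality. We prove this for the orders $n=3$ and $n=4$, under the corresponding compatibility conditions and with no differentiability assumption. For every $n\ge5$ we show that the Taylor inequality can fail. The theorem is restored for $n\ge 5$ if the function is of class $C^r$ on lines, where $r$ is the even one of the numbers $n-4$, $n-3$, whereas a bounded $r$-th derivative does not suffice. In all positive results the bound is needed only almost everywhere on each line, provided that the upper derivative equals $-\infty$ at no more than countably many points of the line.

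**Keywords**: nonsmooth analysis, higher-order Dini directional derivatives, Peano derivatives, $n$-convex functions, Taylor inequality

**2020 MSC**: main 49J52, secondary 26A24, 26A27, 26A51

## 1. DINI DERIVATIVES OF ARBITRARY ORDER

The construction of the second-order Dini derivatives can be iterated. We determine the orders in which the theorem of Ivanov [7, Theorem 2] on their lower bounds survives, and how much smoothness it needs in the other orders.

Let $X$ be an open convex subset of a real normed space $\mathbf E$, and let $f:X\to\mathbb R$. For $x\in X$ and $u\in\mathbf E$ put $f^{(0)}_+(x;u)=f(x)$ and

$$f^{(k)}_+(x;u)=\limsup_{t\downarrow0}\frac{k!}{t^k}\Big(f(x+tu)-\sum_{j<k}\frac{t^j}{j!}f^{(j)}_+(x;u)\Big).$$

The lower derivatives $f^{(k)}_-$ are defined by the same recursion with $\liminf$. Recursions of this kind are usual in nonsmooth optimization (see Ginchev [4]). We use a derivative of order $k$ only when those of orders at most $k-2$ are finite. If the one of order $k-1$ is $\pm\infty$, then the one of order $k$ is $\mp\infty$, as in [7].

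Let $n\ge2$. We say that $f$ satisfies *condition* $(\mathrm C_n)$ *in the direction* $u$ if, for all $x\in X$,

$$f^{(k)}_+(x;u)=(-1)^kf^{(k)}_+(x;-u)\in\mathbb R,\qquad 1\le k\le n-2,\tag{1.1}$$

$$f^{(n-1)}_+(x;u)\ge(-1)^{n-1}f^{(n-1)}_+(x;-u),\tag{1.2}$$

and, when $n$ is odd, $f^{(n-1)}_+(x;u)<+\infty$. The last requirement is automatic wherever $f^{(n)}_+(x;u)>-\infty$. Condition $(\mathrm C_2)$ is the first-order hypothesis of [7, Theorem 2].

These relations involve upper limits only, and their validity at a point does not imply differentiability there. For instance, all upper derivatives of $-|y|\sin^2(1/y)$, extended by continuity, vanish at the origin.

For a function $\varphi$ on an open interval $I\subset\mathbb R$, condition $(\mathrm C_n)$ will refer to $u=1$, and we write

$$R_k\varphi(x)=\varphi^{(k)}_+(x;1),\qquad L_k\varphi(x)=\varphi^{(k)}_+(x;-1),\qquad T^k_x\varphi(y)=\sum_{j\le k}R_j\varphi(x)\frac{(y-x)^j}{j!}.$$

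If $\psi\in C^k$, then $R_k(\varphi+\psi)=R_k\varphi+\psi^{(k)}$ and $L_k(\varphi+\psi)=L_k\varphi+(-1)^k\psi^{(k)}$. In particular, adding a function of class $C^{n-1}$ preserves $(\mathrm C_n)$.

The function $\varphi$ has a *Peano derivative of order* $k$ at $x$ if $\varphi(y)=Q(y)+o(|y-x|^k)$ for a polynomial $Q$ with $Q(x)=\varphi(x)$. Its value is $Q^{(k)}(x)$, and in this case $R_j\varphi(x)=(-1)^jL_j\varphi(x)=Q^{(j)}(x)$ for $j\le k$.

The function $\varphi$ is *$n$-convex* if its divided differences on any $n+1$ distinct points are nonnegative. By a classical theorem of Hopf and Popoviciu, this holds iff $\varphi\in C^{n-2}$ and $g=\varphi^{(n-2)}$ is convex (see [1] and [8, Chapter 15]). Thus $n$-convexity is a local property.

For an $n$-convex $\varphi$, integrate $n-2$ times the one-sided first-order expansions of $g$. This shows that the upper and lower derivatives of orders at most $n-1$ coincide and are finite, and that $R_{n-1}\varphi$ and $(-1)^{n-1}L_{n-1}\varphi$ are the right and the left derivative of $g$. Hence $(\mathrm C_n)$ holds. Integrating the tangent inequality for $g$ gives

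$$\varphi(y)\ge T^{n-1}_x\varphi(y)\qquad\text{for } y>x,\tag{1.3}$$

so that $R_n\varphi\ge0$.

Our task is the converse. It is convenient to say that $\varphi$ satisfies $(\mathrm C_n^+)$ if it satisfies $(\mathrm C_n)$ and $R_n\varphi>0$ outside a countable set. We abbreviate "upper semicontinuous" to u.s.c.

**Lemma 1.** *Let $\varphi$ satisfy $(\mathrm C_n)$. Let $Q$ be a polynomial of degree at most $n-1$ such that $Q^{(k)}(x)=R_k\varphi(x)$ for $k\le n-2$, and $(y-x)^n(\varphi(y)-Q(y))\le0$ for $y$ near $x$. Then $R_{n-1}\varphi(x)=Q^{(n-1)}$ and $R_n\varphi(x)\le0$.*

*Proof.* Put $\psi=\varphi-Q$. By (1.1), $R_k\psi(x)=L_k\psi(x)=0$ for $k\le n-2$. The sign assumption and (1.2) give

$$0\ge R_{n-1}\psi(x)\ge(-1)^{n-1}L_{n-1}\psi(x)\ge0.$$

So $R_{n-1}\psi(x)=0$. Since $\psi\le0$ immediately to the right of $x$, we get $R_n\varphi(x)=R_n\psi(x)\le0$. □

The next lemma applies the maximum argument of [7] to $\varphi^{(n-2)}$.

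**Lemma 2.** *Let $\varphi$ satisfy $(\mathrm C_n^+)$. Suppose that $n=2$ and $\varphi$ is u.s.c., or that $n\ge3$ and $\varphi\in C^{n-2}$. Then $\varphi$ is $n$-convex.*

*Proof.* Suppose that $g=\varphi^{(n-2)}$ is not convex. Then there are $a<z<b$ and an open interval of numbers $s$ for which $g(y)-sy$ is greater at $z$ than at $a$ and $b$. For each such $s$, this function attains its maximum over $[a,b]$ at some $x_s\in(a,b)$. By Taylor's formula, Lemma 1 applies at $x_s$ with

$$Q(y)=T^{n-2}_{x_s}\varphi(y)+s\,\frac{(y-x_s)^{n-1}}{(n-1)!}.$$

Thus $R_{n-1}\varphi(x_s)=s$ and $R_n\varphi(x_s)\le0$. The first relation shows that the uncountably many points $x_s$ are distinct. The second then contradicts $(\mathrm C_n^+)$. □

## 2. EVEN-ORDER DINI DERIVATIVES

For even $n$ we must treat the case when $\varphi^{(n-2)}$ is not known to exist or to attain a maximum. The following lemma provides a substitute for the maximum point. Its nested-interval argument is modelled on O'Malley's work on approximate maxima [10] (see also [3]).

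**Lemma 3.** *Let $w\in C^1[a,b]$, and let $w(y)-My^2/2$ be concave for some $M$. Denote by $c(x)$ the least number $\lambda$ such that*

$$w(y)\le w(x)+w'(x)(y-x)+\lambda(y-x)^2/2\qquad\text{for all } y\in[a,b].$$

*Suppose that $a<p<z<q<b$, $c(p)\le0$, $c(q)\le0$ and $c(z)>0$. Then there exist $x\in(a,b)$, a polynomial $\Pi$ of degree at most two, and points $\xi_k\to x$, $\xi_k\ne x$, such that $w(x)=\Pi(x)$, $w\le\Pi$ near $x$, and*

$$\max\{|w(y)-\Pi(y)| : y\text{ between }x\text{ and }\xi_k\}=o(|\xi_k-x|^2).\tag{2.1}$$

*Proof.* We have $-\infty<c\le M$, and the sets $\{c\le\lambda\}$ are closed. Put $\lambda_0=0$, and let $I_0\subset(p,q)$ be the component of $\{c>0\}$ containing $z$. Given a component $I_k=(p_k,q_k)$ of $\{c>\lambda_k\}$, put

$$\mu_k=\sup_{I_k}c,\qquad \lambda_{k+1}=(\lambda_k+\mu_k)/2,$$

and choose a component $I_{k+1}\subset I_k$ of $\{c>\lambda_{k+1}\}$. The numbers $\delta_k=\mu_k-\lambda_k$ satisfy $0<\delta_{k+1}\le\delta_k/2$. Hence $\lambda_k$ increases and $\mu_k$ decreases to a common limit $\lambda$.

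We claim that

$$w'(q_k)-w'(p_k)\ge\lambda_k(q_k-p_k).\tag{2.2}$$

Otherwise $v(y)=w(y)-\lambda_ky^2/2$ satisfies $v'(p_k)>\sigma>v'(q_k)$ for some $\sigma$. Since $c(p_k),c(q_k)\le\lambda_k$, the function $v$ lies below its tangents at $p_k$ and $q_k$. Therefore $v(y)-\sigma y$ attains its maximum over the whole of $[a,b]$ at a point of $I_k$. At that point $c\le\lambda_k$, which is impossible.

The function $w(y)-\mu_ky^2/2$ lies below its tangent at every point of $I_k$. So $w'(y)-\mu_ky$ is nonincreasing on $\overline{I_k}$, and by (2.2) it decreases there by at most $\delta_k|I_k|$. Consequently,

$$\text{the oscillation of } w'(y)-\lambda y\text{ on }\overline{I_k}\text{ is at most }2\delta_k|I_k|.\tag{2.3}$$

If $\bigcap_k\overline{I_k}$ is a nondegenerate interval, then by (2.3) $w$ is a polynomial of degree at most two on it, and any interior point serves as $x$.

Otherwise the intersection is a single point $x$. Since $p_k\to x$ and $c(p_k)\le\lambda$, we have $c(x)\le\lambda$. Thus $w\le\Pi$, where

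$$\Pi(y)=w(x)+w'(x)(y-x)+\lambda(y-x)^2/2.$$

By (2.3), $|w-\Pi|\le2\delta_k|I_k|^2$ on $\overline{I_k}$. Taking for $\xi_k$ an endpoint of $I_k$ with $|\xi_k-x|\ge|I_k|/2$, we obtain (2.1). □

**Lemma 4.** *Let $n\ge4$ be even, and let $\varphi\in C^{n-3}$ satisfy $(\mathrm C_n^+)$. If $\varphi^{(n-4)}(y)-Ky^2/2$ is concave for some $K$, then $\varphi$ is $n$-convex.*

*Proof.* We must show that $g=\varphi^{(n-4)}$ is $4$-convex. Suppose that its divided difference on some points $y_0<\dots<y_4$ is negative. The divided difference of the values $(-1)^i$ on these points is positive. Hence there are $\eta>0$ and a polynomial $P$ of degree at most three with $g(y_i)-P(y_i)=-(-1)^i\eta$ for all $i$.

The polynomial $\omega(y)=(y-y_0)(y-y_2)(y-y_4)$ is positive on $(y_0,y_2)$ and negative on $(y_2,y_4)$. By the intermediate value theorem, there is $\tau$ for which $g-P+\tau\omega$ has the same maximum $\mu$ over $[y_0,y_2]$ and over $[y_2,y_4]$. Evaluating at $y_1$ if $\tau\ge0$, and at $y_3$ otherwise, we see that $\mu>0$.

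Put $P_0=P-\tau\omega+\mu$ and $w_0=g-P_0$. Then $w_0\le0$ on $[y_0,y_4]$, $w_0$ is negative at $y_0,y_2,y_4$, and it vanishes at some $z_1\in(y_0,y_2)$ and $z_2\in(y_2,y_4)$. For a sufficiently small fixed $\sigma>0$, the function $w=w_0$ has the following properties:

- $w(y)-\sigma y$ is greater at $z_1$ than anywhere on $\{y_0\}\cup[y_2,y_4]$;
- $w(y)+\sigma y$ is greater at $z_2$ than anywhere on $[y_0,y_2]\cup\{y_4\}$;
- $w(y_2)<\min\{w(z_1),w(z_2)\}$.

By compactness they persist for $w_s(y)=w_0(y)-sy^3/6$ when $|s|$ is small.

Consider the function $c$ of Lemma 3 for $w_s$ on $[y_0,y_4]$. Maximizing $w_s(y)\mp\sigma y$ gives points $p\in(y_0,y_2)$ and $q\in(y_2,y_4)$ with $c(p),c(q)\le0$. The third property gives $c(y_2)>0$. Let $x_s$, $\Pi$, $\xi_k$ be supplied by Lemma 3, and let $Q$ be the polynomial determined by

$$Q^{(n-4)}(y)=P_0(y)+sy^3/6+\Pi(y),\qquad Q^{(j)}(x_s)=\varphi^{(j)}(x_s)\quad(0\le j<n-4).$$

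Put $\psi=\varphi-Q$. The function $\psi^{(n-4)}=w_s-\Pi$ has the local maximum $0$ at $x_s$, so $\psi^{(j)}(x_s)=0$ for $j\le n-3$. Since $n-4$ is even, Taylor's formula and (2.1) yield

$$\psi\le0\ \text{ near }x_s,\qquad \psi(\xi_k)=o(|\xi_k-x_s|^{n-2}).$$

Hence one of $R_{n-2}\psi(x_s)$, $L_{n-2}\psi(x_s)$ is zero, and by (1.1) both are. Lemma 1 now gives $R_{n-1}\varphi(x_s)=P_0'''+s$ and $R_n\varphi(x_s)\le0$. As in Lemma 2, this contradicts $(\mathrm C_n^+)$. □

## 3. LOWER BOUNDS OF THE $n$-TH ORDER DINI DERIVATIVES

For $n\ge3$ denote by $r=r(n)$ the even one of the numbers $n-4$, $n-3$. Thus $r=0$ for $n=3,4$, $r=2$ for $n=5,6$, and so on. We say that $\varphi:I\to\mathbb R$ satisfies *condition* $(\mathrm S_n)$ in the following cases:

- $2\le n\le4$, and $\varphi$ is u.s.c.;
- $n\ge5$, and either $\varphi\in C^r$, or $\varphi$ has a Peano derivative of order $r+1$ at every point.

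Only for the last alternative do we need a theorem of Oliver [9]: *if the Peano derivative of order $k$ exists and is bounded on an interval, then it is the ordinary $k$-th derivative there.*

The following theorem characterizes $n$-convexity by upper derivatives.

**Theorem 1.** *Let $n\ge2$, let $I$ be an open interval, and let $\varphi:I\to\mathbb R$ satisfy $(\mathrm S_n)$. Then $\varphi$ is $n$-convex iff it satisfies $(\mathrm C_n)$, $R_n\varphi\ge0$ almost everywhere, and $R_n\varphi>-\infty$ outside a countable set.*

*Proof.* Necessity was shown in Section 1. We prove sufficiency.

*Step 1. Reduction to $(\mathrm C_n^+)$.* We use a classical device. Cover the null set $N=\{R_n\varphi<0\}$ by open sets $U_j$ of measure less than $2^{-j}$, and put

$$\chi(y)=y+\sum_{j\ge1}|U_j\cap(-\infty,y)|.$$

This function is continuous, its difference quotients are at least $1$, and $\chi'=+\infty$ on $N$. Let $\Psi^{(n-1)}=\chi$. By Taylor's formula, $\Psi^{(n)}_-(x;1)$ is at least $1$ everywhere and equals $+\infty$ on $N$. Thus $\varphi+\varepsilon\Psi$ satisfies $(\mathrm S_n)$ and $(\mathrm C_n^+)$ for every $\varepsilon>0$. Pointwise limits preserve $n$-convexity, so we may assume that $\varphi$ itself satisfies $(\mathrm C_n^+)$.

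Lemma 2 settles the case $n=2$. Let $n\ge3$ and $m=r+2$. This number is even, and it equals $n-1$ for odd $n$ and $n-2$ for even $n$. By $(\mathrm C_n)$, relation (1.1) holds for $k\le m-1$, and $R_m\varphi,L_m\varphi<+\infty$ everywhere.

Let $F$ be the set of points having no neighbourhood on which $\varphi$ is $n$-convex. It is closed in $I$. Suppose that $F\ne\emptyset$.

*Step 2. Uniform bounds on a portion of $F$.* For a positive integer $M$, let $E_M$ consist of the points $x\in F$ such that

$$|R_k\varphi(x)|\le M\quad(0\le k<m),\qquad \varphi(y)\le T^{m-1}_x\varphi(y)+M(y-x)^m\tag{3.1}$$

for all $y\in I$ with $|y-x|<1/M$. In the Peano case of $(\mathrm S_n)$ we also require, for the same $y$,

$$|\varphi(y)-T^{m-1}_x\varphi(y)|\le|y-x|^{m-1}.\tag{3.2}$$

These sets cover $F$. By Baire's theorem, there are $M$ and an interval $J=(a_0,b_0)$ meeting $F$ such that $\overline J\subset I$, $|J|<1/M$, and $E_M\cap J$ is dense in $F\cap J$.

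We show that (3.1) holds for *all* $x\in F\cap J$ and $y\in J$. Take $x_i\in E_M\cap J$ tending to $x$. Along a subsequence, the polynomials $T^{m-1}_{x_i}\varphi$ converge to a polynomial $Q$, and

$$\varphi(y)\le Q(y)+M(y-x)^m,\qquad y\in J.\tag{3.3}$$

Moreover, $Q^{(k)}(x)=R_k\varphi(x)$ for $k\le m-2$. For $m=2$ this follows from $\varphi(x)\le Q(x)=\lim\varphi(x_i)\le\varphi(x)$. For $\varphi\in C^{m-2}$ it follows by continuity. In the Peano case it follows by passing to the limit in (3.2).

Now (3.3) gives $R_{m-1}\varphi(x)\le Q^{(m-1)}$ and $L_{m-1}\varphi(x)\le-Q^{(m-1)}$. By (1.1), both are equalities. Thus $Q=T^{m-1}_x\varphi$, and (3.1) follows. In particular,

$$R_m\varphi\le m!M,\qquad L_m\varphi\le m!M\qquad\text{on }F\cap J.\tag{3.4}$$

*Step 3. Bounds off $F$.* Let $(a,b)$ be a component of $J\setminus F$. The function $\varphi$ is $n$-convex there. So on $(a,b)$ the function $R_{n-1}\varphi$ is nondecreasing, and $R_{k-1}\varphi$ is an indefinite integral of $R_k\varphi$ for $1\le k\le n-1$. By descending induction, each $R_k\varphi$, $k\le n-1$, is monotone near $a$ and near $b$, and hence has possibly infinite limits there. We claim that

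$$R_k\varphi(a+)=R_k\varphi(a),\qquad R_k\varphi(b-)=(-1)^kL_k\varphi(b),\qquad 0\le k\le m.\tag{3.5}$$

For $k=0$ this holds because $R_1\varphi(a)$ and $L_1\varphi(b)$ are finite. Suppose that it holds for the orders below $k$, whose limits are then finite. By Taylor's formula with integral remainder, the quotient defining $R_k\varphi(a)$ equals

$$\int_0^1k(1-s)^{k-1}R_k\varphi(a+ts)\,ds,$$

which tends to $R_k\varphi(a+)$ as $t\downarrow0$. The point $b$ is treated in the same way. This proves (3.5).

On $(a,b)$, the function $R_m\varphi$ is nondecreasing if $n$ is odd and convex if $n$ is even. In both cases it does not exceed the larger of its limits at $a$ and $b$. Choose a real number

$$K>\max\{m!M,\ R_m\varphi(a_0),\ L_m\varphi(b_0)\},$$

and put $\psi(y)=\varphi(y)-Ky^m/m!$. By (3.4) and (3.5),

$$R_m\psi<0\qquad\text{on }J.\tag{3.6}$$

By (3.5) and (1.1), the functions $\psi$ and $R_{m-1}\psi$ are continuous on the closure $[a,b]$ of each component. By (3.6), $R_{m-1}\psi$ is decreasing there.

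*Step 4. The function $\psi^{(m-2)}$ exists and is concave on $J$.* First let $m=2$. If $x\in F\cap J$, then $\psi\le T^1_x\psi$ on $J$ by (3.1). If $x$ lies in a component $(a,b)$, then $\psi\le T^1_x\psi$ on $[a,b]$ by Step 3. If moreover $b\in J$, then $b\in F$ and $R_1\psi(b)\le R_1\psi(x)$, whence $\psi\le T^1_b\psi\le T^1_x\psi$ on $[b,b_0)$. The same argument works to the left of $a$. So $\psi$ is a pointwise minimum of affine functions on $J$, and it is concave.

Now let $m\ge4$. In the Peano case, $R_{m-1}\psi$ is bounded on $(F\cap J)\cup\{a_0,b_0\}$ and monotone on the closure of each component. Hence it is bounded on $J$, and Oliver's theorem applies. Thus $\psi\in C^{m-2}(J)$ under either alternative of $(\mathrm S_n)$.

If $\psi^{(m-2)}$ is not concave, then $\psi^{(m-2)}(y)-sy$ has a local minimum at some $x\in J$ for some $s$. Put

$$Q(y)=T^{m-2}_x\psi(y)+s\,\frac{(y-x)^{m-1}}{(m-1)!}.$$

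Since $m$ is even, $\psi-Q\ge0$ near $x$. The numbers $R_{m-1}(\psi-Q)(x)$ and $L_{m-1}(\psi-Q)(x)$ are therefore nonnegative. By (1.1) their sum is zero, so both vanish. Then $R_m\psi(x)\ge0$, contrary to (3.6).

*Step 5. Conclusion.* The right and left derivatives of the concave function $\psi^{(m-2)}$ are $R_{m-1}\psi$ and $-L_{m-1}\psi$. They coincide by (1.1), and a differentiable concave function is of class $C^1$. Hence $\varphi\in C^{m-1}(J)$, and $\varphi^{(m-2)}(y)-Ky^2/2$ is concave on $J$.

By Lemma 2 for odd $n$, and by Lemma 4 for even $n$, the function $\varphi$ is $n$-convex on $J$. This contradicts $F\cap J\ne\emptyset$. □

We can now state the result on lower bounds. For $x\in X$ and a fixed $u$, let $\varphi_x(t)=f(x+tu)$, defined on the open interval $I_x=\{t: x+tu\in X\}$.

**Theorem 2.** *Let $n\ge2$, $u\in\mathbf E$ and $\alpha\in\mathbb R$. Let $f:X\to\mathbb R$ be radially u.s.c. and satisfy $(\mathrm C_n)$ in the direction $u$. If $n\ge5$, assume in addition that every $\varphi_x$ satisfies $(\mathrm S_n)$. Suppose that, for every $x\in X$,*

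$$f^{(n)}_+(x+tu;u)\ge\alpha\quad\text{for almost all }t\in I_x,$$

$$f^{(n)}_+(x+tu;u)>-\infty\quad\text{for all but countably many }t\in I_x.$$

*Then, for all $x\in X$ and all $t>0$ with $x+tu\in X$,*

$$f^{(k)}_-(x;\pm u)=f^{(k)}_+(x;\pm u)\in\mathbb R,\qquad 1\le k\le n-1,\tag{3.7}$$

$$f^{(n)}_-(x;u)\ge\alpha,\tag{3.8}$$

$$f(x+tu)\ge\sum_{k=0}^{n-1}\frac{t^k}{k!}f^{(k)}_+(x;u)+\alpha\frac{t^n}{n!}.\tag{3.9}$$

*Proof.* By Theorem 1, the function $\varphi_x(t)-\alpha t^n/n!$ is $n$-convex. The properties of $n$-convex functions recalled in Section 1 give (3.7), and (1.3) gives (3.9). Together, (3.7) and (3.9) imply (3.8). □

**Corollary 1.** *Let $n\in\{2,3,4\}$, and let $f$ be radially u.s.c. and satisfy $(\mathrm C_n)$ in the direction $u$. If $f^{(n)}_+(\cdot\,;u)$ is bounded below, then*

$$\inf_{x\in X}f^{(n)}_+(x;u)=\inf_{x\in X}f^{(n)}_-(x;u).$$

*The same holds for $n\ge5$ if every $\varphi_x$ satisfies $(\mathrm S_n)$.*

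*Proof.* One inequality is (3.8). The other holds because (3.7) implies $f^{(n)}_-\le f^{(n)}_+$. □

**Example 1.** For $n\le4$, none of the relations (1.1), (1.2) can be omitted from Theorem 1. Take $\varphi(y)=\pm\max\{y,0\}^k$ with $1\le k\le n-2$, or $\varphi(y)=-\max\{y,0\}^k$ with $k=n-1$. Then $R_n\varphi\equiv0$, and only the relation of order $k$ fails, at the origin alone. Yet $\varphi$ is not $n$-convex.

For $n=2$, Theorem 2 contains the two direct implications of Ivanov [7, Theorem 2], which extends a result of Huang and Ng [6]; see also Ginchev and Ivanov [5]. In that order we add only the exceptional sets.

For $n\ge3$, the closest results known to us are the criteria for $n$-convexity of Bullen [1], Verblunsky [11], and Bullen and Mukhopadhyay [2]. There only the derivative of order $n$ is an upper limit, and the preceding coefficients are genuine Peano derivatives. Exceptional sets and the use of Baire's theorem are traditional in that theory. A function with a Peano derivative of order $n-1$ everywhere satisfies both $(\mathrm C_n)$ and $(\mathrm S_n)$, so it is covered by Theorem 1. That theorem, however, assumes no derivative to exist as a limit when $n\le4$. For larger $n$, the class $C^{n-3}$ suffices when $n$ is odd, and $C^{n-4}$ when $n$ is even.

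## 4. DINI DERIVATIVES OF ORDER FIVE AND HIGHER

In this section we show that the additional assumption for $n\ge5$ is needed, and that the order of smoothness in it cannot be lowered.

Fix an even $r\ge2$. For a bounded measurable function $p$ with compact support put

$$A^+p(y)=\int_{-\infty}^y\frac{(y-s)^{r-1}}{(r-1)!}\,p(s)\,ds,\qquad A^-p(y)=\int_y^{\infty}\frac{(s-y)^{r-1}}{(r-1)!}\,p(s)\,ds.$$

**Lemma 5.** *There are functions $p_0,p_1$, vanishing outside $[0,1]$, with the following properties:*

(a) *on $[0,1]$, each $p_i$ is a polynomial of degree at most three, with $p_i'''\ge0$, $p_i(0)<0$, $p_i(1)<0$ and $\int_0^1p_i=-1$;*

(b) *$A^+p_i\le0$ and $A^-p_i\le0$ on $\mathbb R$;*

(c) *$A^+p_0(\theta_0)=0$ and $A^-p_1(\theta_1)=0$ for some $\theta_0,\theta_1\in(0,1)$;*

(d) *the numbers $\kappa_i=\max\{|p_i(0)|,|p_i(1)|\}$ satisfy $4\kappa_0\kappa_1<1$.*

*Proof.* For $0\le\beta<3/(r+3)$ and $0\le\varepsilon<1$ put

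$$\Phi(y)=-y^r(y-\varepsilon)^2(1-\beta y).$$

Let $p=\Phi^{(r)}$ on $[0,1]$ and $p=0$ elsewhere. On $[0,1]$ we have $p'''=(r+3)!\,\beta\ge0$. For $\varepsilon=0$,

$$p(y)=-\frac{(r+2)!}{2}\,y^2\Big(1-\frac{r+3}{3}\beta y\Big)<0,\qquad 0<y\le1.$$

Hence, for $\varepsilon=0$,

$$\Phi^{(j)}(1)<0\quad(0\le j\le r),\qquad \int_0^1p(y+(1-y)s)\,ds<0\quad(0\le y\le1).\tag{4.1}$$

By continuity and compactness, (4.1) remains true for small $\varepsilon>0$. For such $\varepsilon$ we also have $p(0)=-r!\,\varepsilon^2<0$.

The function $A^+p$ equals $0$ on $(-\infty,0]$, $\Phi$ on $[0,1]$, and $\sum_{j<r}\Phi^{(j)}(1)(y-1)^j/j!$ on $[1,\infty)$. So $A^+p\le0$ and $A^+p(\varepsilon)=0$. By (4.1), $\int_y^\infty p\le0$ for all $y$, and $r-1$ further integrations give $A^-p\le0$.

Take $\beta=0$ and $p_1(y)=p(1-y)/|\int p|$. Here the polynomial is quadratic, so $p_1'''=0$ on $[0,1]$.

Next, as $(\beta,\varepsilon)\to(3/(r+3),0)$, both $p(0)$ and $p(1)$ tend to zero, while $\int p\to-(r+2)!/24$. Choose $\beta$ close to $3/(r+3)$, and then $\varepsilon>0$ small. Then $p_0=p/|\int p|$ satisfies (d) as well. □

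**Theorem 3.** *For every even $r\ge2$ there is an $r$ times differentiable function $\varphi:\mathbb R\to\mathbb R$, with $\varphi^{(r)}$ bounded, such that:*

(i) *$R_k\varphi(x)=(-1)^kL_k\varphi(x)\in\mathbb R$ for all $x$ and all $k$;*

(ii) *$R_{r+3}\varphi\ge0$ everywhere, and $R_k\varphi\equiv0$ for all $k\ge r+4$;*

(iii) *there is $x\in(0,1)$ such that $\varphi(2)<T^{n-1}_x\varphi(2)$ for all $n\ge r+3$.*

*Proof. Step 1. Construction.* We define, generation by generation, open intervals called *cells* and *holes*. Each cell $C$ carries a polynomial $P_C$. Generation $0$ consists of the hole $(0,1)$ and the cells $(-\infty,0)$, $(1,\infty)$, both with the polynomial $-1$. Put $B_0=1$.

Assume that each hole $(a,b)$ of generation $k$ is adjacent to two cells of that generation, $C'$ on the left and $C''$ on the right, and that $P_{C'}(a),P_{C''}(b)\in[-B_k,0)$. For such a hole choose a continuous function

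$$g:[a,b]\to[-2B_k,0),\qquad g=P_{C'}\text{ near }a,\qquad g=P_{C''}\text{ near }b.$$

Choose an increasing sequence $(z_j)_{j\in\mathbb Z}$ in $(a,b)$, tending to $a$ and $b$ at its two ends, such that

$$z_{j+1}-z_j\le e^{-1/d_j},\qquad d_j=\operatorname{dist}([z_j,z_{j+1}],\{a,b\}).\tag{4.2}$$

It can be obtained by subdividing finely each interval of any locally finite partition of $(a,b)$ into compact intervals.

Surround the points $z_j$ by open intervals $H_j$ with disjoint closures. These are holes of generation $k+1$, and the open intervals between consecutive ones are cells of generation $k+1$. We take the holes so short that

$$|H_j|\le e^{-1/|C|}\qquad\text{for both cells }C\text{ adjacent to }H_j.\tag{4.3}$$

Let $i\in\{0,1\}$ have the parity of $k$. For a new cell $C=(v,v+\ell)$, define $P_C$ by

$$P_C(y)=\gamma_C\,p_i\Big(\frac{y-v}{\ell}\Big)\quad\text{on }\overline C,\qquad\gamma_C=-\frac1\ell\int_Cg\in(0,2B_k].$$

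Then $\int_CP_C=\int_Cg$, and the inductive assumption holds with $B_{k+1}=2\kappa_iB_k$. By Lemma 5(d), $B_k\to0$. By (4.3), the holes of generation $k$ have length at most $2^{-k}$.

The closures of all cells are pairwise disjoint. The complement $Z$ of their union consists of the points that lie in a hole of every generation. It is nonempty, because each hole contains the closure of a hole of the next generation.

Put $h=P_C$ on each $\overline C$, and $h=0$ on $Z$. Since $B_k\to0$, the measurable function $h$ is bounded, and it is continuous at every point of $Z$. Let $\varphi\in C^{r-1}$ be an $r$-fold indefinite integral of $h$.

*Step 2. Points of closed cells.* Let $x\in\overline C$. We claim that

$$\int_x^y(h-P_C)=O(e^{-1/|y-x|})\qquad\text{as }y\to x.\tag{4.4}$$

This needs proof only when $x$ is an endpoint of $C$ and $y$ lies in the adjacent hole $(a,b)$. Let $x=a$ and $y=a+t$, the other case being symmetric. For small $t$ we have $P_C=g$ on $[a,y]$.

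Consider the cells and holes of the next generation in $(a,b)$. The cells contained in $(a,y)$ contribute zero to $\int_a^y(h-g)$. At most one further cell meets $(a,y)$. By (4.2), all these cells have length at most $e^{-1/t}$.

If a hole $H$ meets $(a,y)$, then the cell $D$ adjacent to it on the left lies in $(a,y)$, and

$$|H|\le e^{-1/|D|}\le|D|^2\le e^{-1/t}|D|.$$

So these holes have total length at most $te^{-1/t}$. Since $h-g$ is bounded, (4.4) follows.

By (4.4), $\varphi^{(r)}(x)=h(x)$. Integrating $r-1$ more times, we get a polynomial $Q$ with $Q^{(r)}=P_C$ such that $\varphi(y)-Q(y)=o(|y-x|^k)$ for every $k$. Together with Lemma 5(a), this proves (i) and (ii) at $x$.

*Step 3. Points of $Z$.* Let $x\in Z$. By the continuity of $h$ at $x$, we have $\varphi^{(r)}(x)=0=h(x)$. Put $\rho(y)=\varphi(y)-T^{r-1}_x\varphi(y)$. Since $r$ is even,

$$\rho(y)=\int_{\min\{x,y\}}^{\max\{x,y\}}\frac{|y-s|^{r-1}}{(r-1)!}\,h(s)\,ds.\tag{4.5}$$

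Every cell lies entirely on one side of $x$. For $y>x$, a bounded cell $C=(v,v+\ell)$ to the right of $x$ contributes $\gamma_C\,\ell^rA^+p_i((y-v)/\ell)$ to (4.5). For $y<x$, the bounded cells to the left contribute the same expression with $A^-$. By Lemma 5(b) all these terms are nonpositive, and $h=-1$ on the unbounded cells. Therefore

$$\rho\le0\ \text{ on }\mathbb R,\qquad\rho(2)\le-1/r!.\tag{4.6}$$

Let $H$ be the hole of generation $k+1$ containing $x$. If $k$ is even, let $(v,v+\ell)$ be the cell adjacent to $H$ on the right, and put $y_k=v+\theta_0\ell$. If $k$ is odd, let it be the cell adjacent on the left, and put $y_k=v+\theta_1\ell$.

By Lemma 5(c), this cell contributes zero to $\rho(y_k)$, so only a part of $H$ remains in (4.5). By (4.3),

$$|\rho(y_k)|\le e^{-1/\ell}\sup|h|,\qquad \min\{\theta_0,1-\theta_1\}\,\ell\le|y_k-x|\le2\ell,\qquad\ell\le2^{-k}.$$

Thus $y_k$ tends to $x$ alternately from the right and from the left, and $\rho(y_k)=o(|y_k-x|^j)$ for every $j$. In view of (4.6), induction on $j$ gives $R_j\varphi(x)=L_j\varphi(x)=0$ for all $j\ge r$. This proves (i) and (ii) at $x$.

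Finally, $T^{n-1}_x\varphi=T^{r-1}_x\varphi$ for all $n\ge r$, so (iii) follows from (4.6). □

**Corollary 2.** *Let $n\ge5$ and $r=r(n)$. Theorems 1 and 2 become false if $(\mathrm S_n)$ is replaced by the existence of a bounded ordinary derivative of order $r$. This is so even when $X=\mathbb R$, equality holds in (1.2), and there are no exceptional points.*

*Proof.* We have $r\ge2$ and $n\ge r+3$. The function of Theorem 3 satisfies $(\mathrm C_n)$ with equality in (1.2), and $R_n\varphi\ge0$ everywhere. By (iii), it violates (3.9) with $u=1$ and $\alpha=0$. By (1.3), it is not $n$-convex. □

**Remark 1.** The function constructed for $r=2$ serves for all $n\ge5$ at once. It is twice differentiable, its upper derivatives of every order satisfy (i), and those of orders six and higher vanish identically. Nevertheless it is not a polynomial. Thus, among the orders $n\ge2$, the conditions $(\mathrm C_n)$ and $R_n\varphi\ge0$ characterize $n$-convexity of u.s.c. functions exactly for $n=2,3,4$.
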